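# CONVERGENCE OF A ROBIN-ROBIN DOMAIN DECOMPOSITION METHOD FOR ELLIPTIC BOUNDARY CONTROL: A SHORT PROOF UNDER A PARAMETER CONDITION, AND A COUNTEREXAMPLE WITHOUT IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Hou and Lee for a Robin-Robin decomposition of an elliptic boundary control problem is reconsidered. The method has a regularization parameter $\delta$ and a penalty parameter $\sigma$. Under their assumption that the exact Robin data are square integrable, a short proof identifies exactly the sequences $\delta,\sigma\to0$ along which the theorem holds. These include all sequences with $\sigma=O(\delta)$, for which the convergence is strong. Some restriction is necessary: for every $\gamma>1$, a problem with bounded coefficients is constructed for which convergence fails along $\delta=\sigma^\gamma$. The restriction is removed under an elliptic regularity hypothesis, and on a fixed finite element mesh.

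**Key Words.** Non-overlapping domain decomposition, elliptic boundary control, penalty method, strong convergence.

## 1. Introduction

Optimization-based domain decomposition methods treat interface data as controls and penalize the mismatch between subdomain solutions; see [5, 4]. Hou and Lee [6] applied this idea, with the Robin conditions of Lions [7], to a Neumann boundary control problem. Their main result [6, Theorem 2.3] states that the subdomain optimal solutions converge weakly to the whole domain optimal solution as $\delta,\sigma\to0$.

Their proof, the only one we know, needs the interface controls $g$ to be uniformly bounded in $L^2$. That bound is not established there, and comparison of costs bounds only $\delta\|g\|^2$. In fact, **the theorem is false if $\delta$ and $\sigma$ may tend to zero independently**, so we cannot prove it in that reading. Under the hypotheses of [6], we prove it along every sequence for which it is true. This covers $\sigma=O(\delta)$, the iterated limit in which $\sigma\to0$ first, and every case in which $g$ is bounded. In these cases we obtain strong convergence.

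The proof begins with the same comparison of costs as [6]. It then needs only one energy identity and the fact that the double orthogonal complement of a subspace is its closure, which is used much as in the theory of Tikhonov regularization [2]. There is no extraction of subsequences, no limit of the interface controls, and no lower semicontinuity or uniqueness argument.

The paper is arranged as follows. Section 2.1 states the problems, and Section 2.2 contains the main theorem with its complete proof. Section 2.3 gives the counterexample, which is built on the operator of Meyers [8] and Serrin [9]. Section 2.4 allows independent parameters under a regularity hypothesis, and drops the assumption on the Robin data when $\delta$ and $\sigma$ are comparable. Section 3 treats the finite element version.

## 2. Optimal boundary control problems

**2.1. The model problem.** Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with boundary $\Gamma$. An interface $\Gamma_0$ divides it into Lipschitz subdomains $\Omega_1,\Omega_2$, and $\Gamma_i=\partial\Omega_i\setminus\Gamma_0$. We write $[\cdot,\cdot]_{\mathcal D}$ and $\|\cdot\|_{\mathcal D}$ for the inner product and norm of $L^2(\mathcal D)$, also for pairs of functions. Put
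$$V=H^1(\Omega_1)\times H^1(\Omega_2),\qquad [\![v]\!]=(v_1-v_2)|_{\Gamma_0}.$$
We regard elements of $V$ as functions on $\Omega$, so that $H^1(\Omega)=\{v\in V:[\![v]\!]=0\}$. Let $a=a_1+a_2$, where
$$a_i[u,v]=\int_{\Omega_i}A\nabla u_i\cdot\nabla v_i+(\mathbf b\cdot\nabla u_i)v_i+cu_iv_i .$$
The coefficients are bounded, and $A$ is symmetric and uniformly positive definite. As in [6], the bilinear forms are assumed coercive, so $a$ is coercive on $V$. Fix $f,U\in L^2(\Omega)$ and $\beta,\lambda>0$.

The whole domain problem is to minimize
$$\mathcal J(u,p)=\tfrac12\|u-U\|_\Omega^2+\tfrac\beta2\|p\|_\Gamma^2 \tag{2.1}$$
over the set $\mathcal U_{ad}$ of pairs $(u,p)\in H^1(\Omega)\times L^2(\Gamma)$ satisfying
$$a[u,v]=[f,v]_\Omega+[p,v]_\Gamma\qquad\forall v\in H^1(\Omega). \tag{2.2}$$

For the subdomain problem, $\mathcal W_{ad}$ is the set of $(u,p,g)\in V\times L^2(\Gamma)\times L^2(\Gamma_0)^2$ satisfying the two Robin problems
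$$a[u,v]=[f,v]_\Omega+[p,v]_\Gamma+\lambda^{-1}\sum_{i=1}^2[g_i-u_i,v_i]_{\Gamma_0}\qquad\forall v\in V. \tag{2.3}$$
On $\Gamma_0$ we set
$$j=u_1-u_2,\qquad r=g_1+g_2-u_1-u_2,\qquad d=g_1-g_2 .$$
The functional to be minimized over $\mathcal W_{ad}$ is
$$\mathcal E(u,p,g)=\mathcal J(u,p)+\frac\delta2\|g\|_{\Gamma_0}^2+\frac1{2\sigma}\big(\|j\|_{\Gamma_0}^2+\|r\|_{\Gamma_0}^2\big). \tag{2.4}$$
The interface term of (2.3) can be rewritten by means of
$$2\sum_{i=1}^2[g_i-u_i,v_i]_{\Gamma_0}=[r,v_1+v_2]_{\Gamma_0}+[d-j,[\![v]\!]]_{\Gamma_0}. \tag{2.5}$$

In each problem, eliminating $u$ leaves a continuous, strongly convex quadratic functional of the controls. Hence each has a unique solution. We denote the whole domain solution by $(\hat u,\hat p)$.

Hou and Lee evaluate $\mathcal E$ at the exact Robin data $\hat g_i=\hat u+\lambda A\nabla\hat u\cdot\mathbf n_i$. Their theorem therefore presupposes the following.

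**(G)** *There is $\hat g\in L^2(\Gamma_0)^2$ with $(\hat u,\hat p,\hat g)\in\mathcal W_{ad}$.*

This triple has $j=0$. It also has $r=0$: by (2.2), (2.3) and (2.5), $r$ is orthogonal to the traces of $H^1(\Omega)$, which are dense in $L^2(\Gamma_0)$. We put $\hat d=\hat g_1-\hat g_2$.

From now on $(\delta,\sigma)$ runs through a sequence in $(0,1]^2$ tending to $(0,0)$, and $(u,p,g)$ is the corresponding minimizer of $\mathcal E$. Constants $C$ do not depend on $\delta$ or $\sigma$.

**2.2. Convergence of the subdomain optimal solutions.** We first recall an elementary fact.

**Lemma 2.1.** *Let $F$ be a linear space of bounded linear functionals on a Hilbert space, and let $\ell$ be a bounded linear functional that vanishes on their common kernel. If $\{x_n\}$ is bounded and $\phi(x_n)\to0$ for every $\phi\in F$, then $\ell(x_n)\to0$.*

PROOF: Identify functionals with vectors. Then $\ell\in F^{\perp\perp}=\overline F$, and $\limsup|\ell(x_n)|\le\|\ell-\phi\|\sup\|x_n\|$ for every $\phi\in F$. □

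**Theorem 2.2.** *Assume* (G), *and let $P=[g_1-g_2,u_1-u_2]_{\Gamma_0}$.*

(a) *$(u,p)\to(\hat u,\hat p)$ weakly in $V\times L^2(\Gamma)$ if and only if $P$ is bounded above.*

(b) *The convergence is strong if and only if $\limsup P\le0$.*

(c) *If $\sigma=O(\delta)$, or if $g$ is bounded in $L^2(\Gamma_0)^2$, then $(u,p)\to(\hat u,\hat p)$ strongly in $V\times L^2(\Gamma)$.*

PROOF: Put $e=u-\hat u$, $q=p-\hat p$, and
$$N^2=\|e\|_\Omega^2+\beta\|q\|_\Gamma^2+\sigma^{-1}\big(\|j\|_{\Gamma_0}^2+\|r\|_{\Gamma_0}^2\big).$$
Let $\ell(w,s)=[\hat u-U,w]_\Omega+\beta[\hat p,s]_\Gamma$ be the derivative of $\mathcal J$ at $(\hat u,\hat p)$.

*Step 1.* Expanding the squares in $\mathcal E(u,p,g)\le\mathcal E(\hat u,\hat p,\hat g)$ gives
$$N^2+\delta\|g\|_{\Gamma_0}^2\le\delta\|\hat g\|_{\Gamma_0}^2-2\ell(e,q). \tag{2.6}$$
Since $|\ell(e,q)|\le CN$, both $N$ and $\delta\|g\|_{\Gamma_0}^2$ are bounded.

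*Step 2.* Subtracting the equations (2.3) for the two triples and using (2.5), we have for all $v\in V$
$$a[e,v]=[q,v]_\Gamma+\frac1{2\lambda}\Big([r,v_1+v_2]_{\Gamma_0}+[d-\hat d-j,[\![v]\!]]_{\Gamma_0}\Big). \tag{2.7}$$
Take $v=e$. Since $[\![e]\!]=j$ and the norms of $q,r,j$ are at most $CN$, the trace inequality yields
$$\big|2\lambda\,a[e,e]-P\big|\le CN(1+\|e\|_V). \tag{2.8}$$
By coercivity, $e$ is bounded in $V$ if and only if $P$ is bounded above.

*Step 3.* We show that $N\to0$ if $e$ is bounded in $V$. On $V\times L^2(\Gamma)$ consider the functionals
$$\phi(w,s)=[\mu,[\![w]\!]]_{\Gamma_0}+a[w,\xi]-[s,\xi]_\Gamma,\qquad \mu\in L^2(\Gamma_0),\ \ \xi\in H^1(\Omega).$$
If they all vanish at $(w,s)$, then $(\hat u+tw,\hat p+ts)\in\mathcal U_{ad}$ for all real $t$, so $\ell(w,s)=0$ by optimality. By (2.7) with $v=\xi$,
$$\phi(e,q)=[\mu,j]_{\Gamma_0}+\lambda^{-1}[r,\xi]_{\Gamma_0}=O(\sqrt\sigma).$$
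Lemma 2.1 gives $\ell(e,q)\to0$, and (2.6) gives $N\to0$.

Part (a) now follows, because weakly convergent sequences are bounded, and a bounded sequence in $V$ that tends to zero in $L^2(\Omega)$ tends to zero weakly in $V$. Under either condition in (b), $e$ is bounded, so $N\to0$ and $2\lambda a[e,e]-P\to0$. This proves (b). In both cases of (c), $\sqrt\sigma\|g\|_{\Gamma_0}$ is bounded, by Step 1 in the first case. Thus
$$|P|\le\sqrt{2\sigma}\,\|g\|_{\Gamma_0}N\le CN .$$
Hence $P$ is bounded, so $N\to0$, so $P\to0$, and (b) applies. □

**Remark 2.3.** By (c), the supremum of the error over $0<\sigma\le\delta$ tends to zero with $\delta$. This includes the iterated limit $\sigma\to0$, then $\delta\to0$. The proof does not depend on the space dimension. Gårding's inequality could replace coercivity on $V$ in it, since $\|e\|_\Omega\le N$.

**2.3. A counterexample.** We now show that the condition $\sigma=O(\delta)$ cannot be weakened to $\sigma=O(\delta^{1/\gamma})$ for any $\gamma>1$.

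**Theorem 2.4.** *For every $\gamma>1$ there are data satisfying the assumptions of Section 2.1, including* (G), *such that $\hat u=0$ but $\liminf\,[U,u]_\Omega>0$ along every sequence with $\delta\le\sigma^\gamma$. In particular, $u$ does not converge to $\hat u$ even weakly in $L^2(\Omega)$.*

PROOF: *Step 1: the data.* Define $\alpha\in(0,\frac12)$ by $\gamma=(1+2\alpha)/(1-2\alpha)$. Let $\Omega$ be the unit disk, with polar coordinates $(\rho,\theta)$, and let $\Omega_1,\Omega_2$ be its upper and lower halves. Take $f=0$, $\mathbf b=0$, $c=1$ and, following [8, 9],
$$A=\mathbf e_\rho\otimes\mathbf e_\rho+\alpha^2\,\mathbf e_\theta\otimes\mathbf e_\theta .$$
The form $a$ is coercive on $V$, and the differential operator is
$$Lv=-v_{\rho\rho}-\rho^{-1}v_\rho-\alpha^2\rho^{-2}v_{\theta\theta}+v .$$
Away from the origin, $L(R(\rho)\sin\theta)=0$ is the modified Bessel equation of order $\alpha$. It has solutions $R_\pm=\rho^{\pm\alpha}(1+c_\pm\rho^2+\cdots)$, where the series are entire in $\rho^2$. Put
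$$W=R_-\sin\theta,\qquad U=W-\kappa R_+\sin\theta,$$
with $\kappa$ chosen so that $U$ is orthogonal to $R_+\sin\theta$ in $L^2(\Omega)$. Then $[U,W]_\Omega=\|U\|_\Omega^2>0$.

Let $(v,s)\in\mathcal U_{ad}$ and $M(\rho)=\int_0^{2\pi}v\sin\theta\,d\theta$. Testing (2.2) with radial functions times $\sin\theta$ shows that $M$ solves the Bessel equation on $(0,1)$. Since $\int_0^1|M'|^2\rho\,d\rho<\infty$, it is a multiple of $R_+$. Thus $[U,v]_\Omega=0$ and
$$2\mathcal J(v,s)=\|U\|_\Omega^2+\|v\|_\Omega^2+\beta\|s\|_\Gamma^2 .$$
Hence $(\hat u,\hat p)=(0,0)$, and (G) holds with $\hat g=0$.

*Step 2: removing the singularity of $W$.* Fix an integer $n\ge2/\alpha$ and let
$$\chi(\zeta)=\big(1-(1-i\zeta)^{-n}\big)^n .$$
For $\operatorname{Im}\zeta\ge0$ we have $|1-i\zeta|\ge\max\{1,|\zeta|\}$, and therefore
$$|\chi|+|\zeta\chi'|\le C|\zeta|^n\quad(|\zeta|\le1),\qquad |1-\chi|+|\zeta\chi'|\le C|\zeta|^{-n}\quad(|\zeta|\ge1).$$
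Let $\varepsilon=\sigma^{1/(1-2\alpha)}$ and $z=\rho^\alpha e^{i\theta}$. On $\Omega_1$ define
$$D=\operatorname{Im}\frac{1-\chi(\varepsilon^{-\alpha}z)}{z},\qquad y=W+D .$$
As $D$ is harmonic in the variables $(\alpha\log\rho,\theta)$, we have $\operatorname{div}(A\nabla D)=0$. Thus $Ly=D$. Note also that
$$y=(R_--\rho^{-\alpha})\sin\theta-\operatorname{Im}\frac{\chi(\varepsilon^{-\alpha}z)}{z}.$$
Using this formula for $\rho\le\varepsilon$, and $y=W+D$ for $\rho\ge\varepsilon$, we obtain
$$|D|\le C\rho^{-\alpha}\min\{1,(\varepsilon/\rho)^2\},\qquad |y|+\rho|\nabla y|\le C\rho^{-\alpha}\min\{1,(\rho/\varepsilon)^2\}.$$
In particular, $y\in C^1(\overline\Omega_1)$ and $|\nabla y|\le C$ on $\Gamma_1$. Since $y=D$ on $\Gamma_0$, integration gives
$$\|D\|_{\Omega_1}^2\le C\varepsilon^{2-2\alpha},\qquad\|y\|_{\Gamma_0}^2\le C\varepsilon^{1-2\alpha},\qquad\|\nabla y\|_{\Gamma_0}^2\le C\varepsilon^{-1-2\alpha}. \tag{2.9}$$

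*Step 3: a competitor.* Let $\psi\in H^1(\Omega_1)$ solve $a_1[\psi,v]=-[D,v]_{\Omega_1}$ for all $v\in H^1(\Omega_1)$. Then $\|\psi\|_{H^1(\Omega_1)}\le C\varepsilon^{1-\alpha}$. By Green's formula, $w_1=y+\psi$ satisfies
$$a_1[w_1,v]=[A\nabla y\cdot\mathbf n_1,v]_{\partial\Omega_1}\qquad\forall v\in H^1(\Omega_1).$$
Put $s_1=A\nabla y\cdot\mathbf n_1$ on $\Gamma_1$ and $k_1=w_1+\lambda A\nabla y\cdot\mathbf n_1$ on $\Gamma_0$. Define $w_2,s_2$ by odd reflection across $\Gamma_0$, and let $k_2=-k_1$.

Since $A$ is invariant under the reflection, $(w,s,k)\in\mathcal W_{ad}$. This triple has $r=0$ and $j=2w_1$, and $w\to W$ in $L^2(\Omega)$. We have $\sigma=\varepsilon^{1-2\alpha}$ and $\delta\le\varepsilon^{1+2\alpha}$, so (2.9) gives
$$\|w\|_\Omega^2+\beta\|s\|_\Gamma^2+\delta\|k\|_{\Gamma_0}^2+4\sigma^{-1}\|w_1\|_{\Gamma_0}^2\le K$$
for a constant $K$. As $f=0$, every multiple of $(w,s,k)$ is admissible. Hence
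$$\tfrac12\|U\|_\Omega^2-[U,u]_\Omega\le\mathcal E(u,p,g)\le\mathcal E(tw,ts,tk)\le\tfrac12\|U\|_\Omega^2-t[U,w]_\Omega+\tfrac12Kt^2 .$$
Taking $t=\|U\|_\Omega^2/K$ gives $\liminf\,[U,u]_\Omega\ge\|U\|_\Omega^4/(2K)>0$. □

**2.4. Two complements.** The counterexample uses rough coefficients. The following regularity hypothesis excludes it.

**(R)** *For each $\varphi\in L^2(\Omega)$ there are $\zeta,m\in H^1(\Omega)$ with $\|m\|_V\le C\|\varphi\|_\Omega$ and*
$$a[v,\zeta]=[\varphi,v]_\Omega+[m,[\![v]\!]]_{\Gamma_0}\qquad\forall v\in V.$$

For instance, let $\Omega$ be convex, $\Gamma_0$ a segment, $A=I$, $\mathbf b=0$, and $c$ a positive constant, as in the experiments of [6]. The solution of $-\Delta\zeta+c\zeta=\varphi$ with zero Neumann data satisfies $\|\zeta\|_{H^2(\Omega)}\le C\|\varphi\|_\Omega$; see [3, Theorem 3.2.1.3]. So (R) holds with $m=\nabla\zeta\cdot\mathbf n_1$.

**Theorem 2.5.** *Assume* (G) *and* (R). *Then $(u,p)\to(\hat u,\hat p)$ strongly in $V\times L^2(\Gamma)$ along every sequence $\delta,\sigma\to0$.*

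PROOF: Let the adjoint state $\xi\in V$ solve, for all $v\in V$,
$$a[v,\xi]+\lambda^{-1}\sum_i[v_i,\xi_i]_{\Gamma_0}=[u-U,v]_\Omega+\sigma^{-1}\big([j,[\![v]\!]]_{\Gamma_0}-[r,v_1+v_2]_{\Gamma_0}\big).$$
As in [6, Section 2.4], the derivative of the reduced functional with respect to $g_i$ is $\lambda^{-1}\xi_i+\delta g_i+\sigma^{-1}r$, and it vanishes at the minimizer. Take $\zeta,m$ from (R) with $\varphi=u-U$, which is bounded in $L^2(\Omega)$ by (2.6). Then $\eta=\xi-\zeta$ satisfies
$$[\![\eta]\!]=-\lambda\delta d,\qquad a[v,\eta]=[\sigma^{-1}j-m,[\![v]\!]]_{\Gamma_0}+\delta\sum_i[g_i,v_i]_{\Gamma_0}\quad\forall v\in V.$$
With $v=\eta$ this becomes
$$a[\eta,\eta]+\frac{\lambda\delta}{\sigma}P+\frac{\lambda\delta^2}2\|d\|_{\Gamma_0}^2=\lambda\delta[m,d]_{\Gamma_0}+\frac\delta2[g_1+g_2,\eta_1+\eta_2]_{\Gamma_0}.$$
Since $g_1+g_2=r+u_1+u_2$, the last term is at most $a[\eta,\eta]+C\delta^2(1+\|e\|_V)^2$. Equation (2.7) with $v=(m|_{\Omega_1},-m|_{\Omega_2})$ gives $|[m,d]_{\Gamma_0}|\le C(1+\|e\|_V)$. Therefore
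$$P\le C\sigma(1+\|e\|_V)^2 .$$
Inserting this in (2.8) shows that $e$ is bounded in $V$ for small $\sigma$. Thus $P\le C\sigma$, and Theorem 2.2(b) applies. □

When the parameters are comparable, neither hypothesis is needed. Here we use a competitor obtained by Babuška's penalty method [1].

**Theorem 2.6.** *If $\sigma=O(\delta)$ and $\delta=O(\sigma)$, then $(u,p)\to(\hat u,\hat p)$ strongly in $V\times L^2(\Gamma)$, without* (G) *or* (R).

PROOF: The functional $\Lambda(v)=a[\hat u,v]-[f,v]_\Omega-[\hat p,v]_\Gamma$ is bounded on $V$ and vanishes on $H^1(\Omega)$. By Lemma 2.1, it tends to zero on every bounded sequence in $V$ whose jumps tend to zero in $L^2(\Gamma_0)$. Let $w\in V$ solve
$$a[w,v]+\sigma^{-1}[\,[\![w]\!],[\![v]\!]\,]_{\Gamma_0}=[f,v]_\Omega+[\hat p,v]_\Gamma\qquad\forall v\in V.$$
Then
$$a[w-\hat u,w-\hat u]+\sigma^{-1}\|[\![w]\!]\|_{\Gamma_0}^2=-\Lambda(w-\hat u).$$
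Thus $w$ is bounded and $[\![w]\!]\to0$, so both sides tend to zero. Put $k_i=w_i+(-1)^i\lambda\sigma^{-1}[\![w]\!]$. The triple $(w,\hat p,k)$ lies in $\mathcal W_{ad}$ and has $r=0$. Since $\delta=O(\sigma)$, we also have $\delta\|k\|_{\Gamma_0}^2\to0$. Hence $\mathcal E(w,\hat p,k)\to\mathcal J(\hat u,\hat p)$.

Now follow the proof of Theorem 2.2. Comparison with this triple gives (2.6) with $o(1)$ in place of $\delta\|\hat g\|_{\Gamma_0}^2$. In (2.7), $\Lambda(v)$ replaces $(2\lambda)^{-1}[\hat d,[\![v]\!]]_{\Gamma_0}$, which adds $2\lambda|\Lambda(e)|$ to the right side of (2.8). Since $\sigma=O(\delta)$, we still have $|P|\le CN$, so $e$ is bounded in $V$. Step 3 is unchanged and gives $N\to0$. Finally $\Lambda(e)\to0$, and so $a[e,e]\to0$. □

## 3. The finite element version

Let $X^h\subset H^1(\Omega)$ be a finite element space and $X_i^h=X^h|_{\Omega_i}$. We assume that $X^h=\{v\in X_1^h\times X_2^h:[\![v]\!]=0\}$, which holds for Lagrange elements when no element crosses $\Gamma_0$. The discrete problems are those of Section 2.1, with $H^1(\Omega)$ replaced by $X^h$ and $V$ by $X_1^h\times X_2^h$. The controls satisfy $p|_{\Gamma_i}\in X_i^h|_{\Gamma_i}$ and $g_i\in G^h=X^h|_{\Gamma_0}$. In this setting the statement of [6, Theorem 3.3] holds with no condition on the parameters.

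**Theorem 3.1.** *For fixed $h$, the discrete subdomain optimal state and boundary control converge to the discrete whole domain optimal solution $(\hat u^h,\hat p^h)$ along every sequence $\delta,\sigma\to0$.*

PROOF: The functional $v_i\mapsto a_i[\hat u^h,v_i]-[f,v_i]_{\Omega_i}-[\hat p^h,v_i]_{\Gamma_i}$ on $X_i^h$ vanishes when $v_i=0$ on $\Gamma_0$, because such a $v_i$ extends by zero to an element of $X^h$. It therefore equals $[s_i,v_i]_{\Gamma_0}$ for some $s_i\in G^h$. Testing with $X^h$ gives $s_1+s_2=0$. So the discrete form of (G) holds, with $\hat g_i=\hat u^h+\lambda s_i$ and $r=0$.

Step 1 of Theorem 2.2 and equation (2.7) now hold in the discrete spaces. By equivalence of norms, $\|e\|_V\le C_h\|e\|_\Omega\le C_hN$, so $e$ is bounded. Step 3, with $\xi\in X^h$, gives $N\to0$. □

## References

[1] I. Babuška, The finite element method with penalty, Math. Comp., 27 (1973), pp. 221–228.

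[2] H. W. Engl, M. Hanke, and A. Neubauer, Regularization of Inverse Problems, Kluwer, Dordrecht, 1996.

[3] P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, Boston, 1985.

[4] M. D. Gunzburger and J. Lee, A domain decomposition method for optimization problems for partial differential equations, Comput. Math. Appl., 40 (2000), pp. 177–192.

[5] M. D. Gunzburger, J. S. Peterson, and H. Kwon, An optimization based domain decomposition method for partial differential equations, Comput. Math. Appl., 37 (1999), no. 10, pp. 77–93.

[6] L. S. Hou and J. Lee, A Robin-Robin non-overlapping domain decomposition method for an elliptic boundary control problem, Int. J. Numer. Anal. Model., 8 (2011), pp. 443–465.

[7] P. L. Lions, On the Schwarz alternating method III: a variant for nonoverlapping subdomains, in Third International Symposium on Domain Decomposition Methods for Partial Differential Equations, SIAM, Philadelphia, 1990.

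[8] N. G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, Ann. Scuola Norm. Sup. Pisa (3), 17 (1963), pp. 189–206.

[9] J. Serrin, Pathological solutions of elliptic differential equations, Ann. Scuola Norm. Sup. Pisa (3), 18 (1964), pp. 385–387.
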